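# A Short Regret Analysis of Truncated LinUCB for Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the Tr-LinUCB algorithm of Song and Zhou, which plays LinUCB for $S$ rounds and then plays greedily until the horizon $T$. A short proof is given of their two main regret bounds, under the original assumptions and for the original range of $S$. In particular, the $O(d\log T)$ rate is recovered for $d$-dimensional contexts in their low dimensional regime. The linear growth of the design matrices is reduced to an induction on two scalar sequences, and no empirical process theory is needed. The greedy period is handled by one second moment, which removes both a peeling argument and a factor $\log(2d)$. The matching $\Omega(d\log T)$ lower bound is obtained from a reflection and Pinsker's inequality.

**MSC subject classifications:** Primary 62L10; secondary 62L12.

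**Keywords:** Stochastic linear bandits, optimism, margin condition, minimax regret.

## 1. Introduction

In a contextual bandit problem, a decision maker repeatedly sees a context, chooses an arm, and learns the reward of that arm only. The data available for each arm are therefore selected by earlier decisions, and a regret analysis must show that they remain informative. We study this question for two arms and independent and identically distributed (i.i.d.) contexts $X_t\in\mathbb R^d$, with potential rewards

$$
Y_t^{(k)}=\theta_k'X_t+\epsilon_t^{(k)},\qquad k=1,2. \tag{1.1}
$$

For this model, Goldenshluger and Zeevi [8] show that forced sampling attains the optimal order $\log T$ under a margin condition, and Bastani and Bayati [4] improve the dependence on $d$. Song and Zhou [17] replace forced sampling by an initial run of the LinUCB algorithm [1]. Their main results bound the regret of the resulting "Tr-LinUCB" rule for every truncation time above a threshold of order $d\log T+d^2\log(d\log T)$. They deduce that $d\log T$ is the minimax rate for concrete low dimensional families.

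We know of no proof of these bounds other than the one in [17]. Its central step shows that the smallest eigenvalue of each arm's design matrix grows linearly. One well-estimated arm is first produced by Talagrand's inequality, covering numbers of VC classes and an entropy integral. Matrix Chernoff bounds over all long time windows then support a start-up argument for the second arm, followed by an induction over blocks. Finally, the first of the two regret bounds uses a tail inequality for vector martingales and a peeling argument.

### 1.1. Our contributions

First, we give a simpler proof of the eigenvalue growth. We assign each arm a scalar gain in each round, namely the smallest eigenvalue of the *conditional mean* of its design increment. The two gains add up to at least a constant, by a union bound over two events. Since this concerns conditional means, it requires no uniform law of large numbers. A single induction on time then shows that neither arm's total gain falls behind, before or after truncation. The only inequalities used without proof, beyond elementary ones, are those of Ville and Golden–Thompson.

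Second, we derive both regret bounds from the same second moment estimate. Theorem 3.1 is [17, Theorem 3.3] with a factor $\log(2d)$ removed, and Theorem 3.2 is [17, Theorem 3.5].

Third, we shorten the proof of the minimax theorem [17, Theorem 3.7]. For the lower bound, we fix the current context and reflect the unknown parameter in the hyperplane orthogonal to it. The resulting two-point comparison replaces the Bayes rule calculation, the lower bound version of condition (C.V), and van Trees' inequality.

### 1.2. More on related arguments

Several ideas are retained from [17]: the division of time into three periods, the second moment bound and its use with (C.V), and the insight that one arm must become well estimated, after which optimism serves the other. The pointwise inequality in our Lemma 4.2 also appears there, applied to empirical sums.

Conditional design increments are standard in the study of greedy rules; see Kannan et al. [11], Bastani, Bayati and Khosravi [5], and Kim and Oh [13]. There, diversity of the contexts gives lower bounds on the gains themselves. Here the contexts alone control only the sum of the two gains. Another approach, used for LinUCB by Hao, Lattimore and Szepesvári [9] and Papini et al. [16], counts the suboptimal rounds and subtracts them from the design matrix. Under our normalization, it charges order $d$ for each such round.

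Our concentration tools are known, and we include their short proofs. Lemma 2.1 is due to Abbasi-Yadkori, Pál and Szepesvári [1], and uses the method of mixtures [6]. Lemma 4.3 is a form of the adapted matrix Chernoff bound of Tropp [19], proved by the method of Ahlswede and Winter [2]; see also [10, 15]. Inequality (4.2) is the usual comparison for plug-in classifiers [3]. The lower bound averages Le Cam's two-point bound over a symmetric prior, as in Assouad's method [20, Chapter 2].

### 1.3. Outline and notations

Section 2 describes the model and the algorithm, and Section 3 states the results. The regret bounds are proved in Section 4 and the lower bound in Section 5. Section 6 concludes. The appendices prove the confidence bound and check the assumptions for the minimax families.

**Notations.** We write $I(\cdot)$ for an indicator, $\mathbb I_d$ for the identity matrix, $\mathcal S^{d-1}$ for the Euclidean unit sphere, and $\|x\|_V=(x'Vx)^{1/2}$. The semidefinite order is $\preceq$, and $\operatorname{sgn}(0)=0$. Relations between random variables hold almost surely.

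*Ville's inequality* [21] states that a nonnegative supermartingale with $N_0\le1$ satisfies $\mathbb P(\sup_tN_t\ge a)\le1/a$ for $a>0$. The *Golden–Thompson inequality* [7, 18] states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric matrices $A,B$.

## 2. Problem Formulation and Tr-LinUCB Algorithm

Let the triples $(X_t,\epsilon_t^{(1)},\epsilon_t^{(2)})$ in (1.1) be i.i.d. copies of $(X,\epsilon^{(1)},\epsilon^{(2)})$, and fix a known horizon $T\ge\max\{d,16\}$. An admissible rule chooses $A_t\in\{1,2\}$ as a measurable function of the past observations, $X_t$, and an independent random seed $\xi_t$. It then observes $Y_t=Y_t^{(A_t)}$. Put $\mathcal F_t=\sigma(X_s,A_s,Y_s:s\le t)$ and $\Delta=\theta_1-\theta_2$. The regret is

$$
R_T=\sum_{t=1}^T\mathbb E[r_t],\qquad r_t=\max_k\theta_k'X_t-\theta_{A_t}'X_t\in\{0,|\Delta'X_t|\}.
$$

We keep the labels of [17] for all conditions. The first one involves positive constants $m_\theta,m_R,m_X,\sigma$.

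**(C.I)** $\|X\|\le\rho:=\sqrt d\,m_X$, and for $k=1,2$ and $\tau\in\mathbb R$,

$$
\|\theta_k\|\le m_\theta,\qquad \mathbb E|\theta_k'X|\le m_R,\qquad \mathbb E[e^{\tau\epsilon^{(k)}}\mid X]\le e^{\tau^2\sigma^2/2}.
$$

### 2.1. The Tr-LinUCB algorithm

The inputs are a ridge parameter $\lambda>0$ and an integer truncation time $S\le T$. For $t\ge0$, define

$$
V_t^{(k)}=\lambda\mathbb I_d+\sum_{s\le t}X_sX_s'I(A_s=k),\qquad
\hat\theta_t^{(k)}=(V_t^{(k)})^{-1}\sum_{s\le t}X_sY_sI(A_s=k),
$$

and the bonus

$$
b_t^{(k)}(x)=\sqrt{\beta_t^{(k)}}\,\|x\|_{(V_t^{(k)})^{-1}},\qquad
\sqrt{\beta_t^{(k)}}=m_\theta\sqrt\lambda+\sigma\sqrt{2\log T+\log\big(\det V_t^{(k)}/\lambda^d\big)}.
$$

In round $t+1$, Tr-LinUCB plays an arm maximizing

$$
(\hat\theta_t^{(k)})'X_{t+1}+b_t^{(k)}(X_{t+1})\,I(t<S),
$$

with any admissible tie-breaking. The estimation error is

$$
\hat\theta_t^{(k)}-\theta_k=(V_t^{(k)})^{-1}(Z_t^{(k)}-\lambda\theta_k),\qquad
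Z_t^{(k)}=\sum_{s\le t}X_s\epsilon_s^{(k)}I(A_s=k), \tag{2.1}
$$

where $Z_t^{(k)}$ is an $\mathcal F_t$-martingale.

**Lemma 2.1** ([1]). *Under (C.I), with probability at least $1-2/T$, the following holds at all times $t\le T$:*

$$
|(\hat\theta_t^{(k)}-\theta_k)'x|\le b_t^{(k)}(x)\qquad\text{for all }x\in\mathbb R^d,\ k=1,2. \tag{2.2}
$$

*Proof.* See Appendix A. ∎

Suppose that (2.2) holds at time $t$ and that $A_{t+1}=j\ne k$. Comparing the two indices gives

$$
(\theta_k-\theta_j)'X_{t+1}\le
\begin{cases}
2b_t^{(j)}(X_{t+1}), & t<S,\\
b_t^{(j)}(X_{t+1})+b_t^{(k)}(X_{t+1}), & t\ge S.
\end{cases} \tag{2.3}
$$

Thus, before truncation, only the bonus of the arm actually played matters.

## 3. Regret analysis for Tr-LinUCB

### 3.1. Assumptions

Let $L_0,L_1>1$ and $\ell_0,\ell_1\in(0,1)$. Put $\mathcal U^{(1)}=\{x:\Delta'x>\ell_0\}$ and $\mathcal U^{(2)}=\{x:\Delta'x<-\ell_0\}$.

**(C.II)** $\mathbb P(|\Delta'X|\le\tau)\le L_0\tau$ for every $\tau>0$.

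**(C.III)** $\mathbb E[XX'I(X\in\mathcal U^{(k)})]\succeq\ell_0^2\,\mathbb I_d$ for $k=1,2$.

**(C.IV)** $\mathbb P(|u'X|\le\ell_1)\le1/4$ for every $u\in\mathcal S^{d-1}$.

**(C.V)** $\|\Delta\|\ge1/L_1$, and $u_*=\Delta/\|\Delta\|$ satisfies

$$
\mathbb E\big[|u_*'X|\,I(\operatorname{sgn}(u_*'X)\ne\operatorname{sgn}(v'X))\big]\le L_1\|u_*-v\|^2\qquad\text{for every }v\in\mathcal S^{d-1}.
$$

Write $\Theta_0=(m_\theta,m_R,m_X,\sigma^2,\ell_0,\ell_1,L_0)$ and

$$
\Upsilon=d\log T+d^2\log(d\log T),\qquad \upsilon_t=d\log T+d^2\log t.
$$

### 3.2. Regret analysis without the condition (C.V)

**Theorem 3.1.** *Assume (C.I)–(C.IV). There are constants $C_0,C_1$, determined by $\Theta_0$ and $\lambda$, such that Tr-LinUCB with any $S\ge S_0:=\lceil C_0\Upsilon\rceil$ satisfies*

$$
R_T\le C_1S_0+C_1(d\log T+d^2\log S)\log(S/S_0)+C_1d^2\log(T/S).
$$

*Proof.* See Section 4. ∎

In [17, Theorem 3.3], the last term is $C_1d^2\log(2d)\log(T/S)$.

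### 3.3. Optimal dependence on the dimension $d$

**Theorem 3.2.** *Assume (C.I)–(C.V), and let $S_0$ be as in Theorem 3.1. There is a constant $C_1$, determined by $\Theta_0,L_1$ and $\lambda$, such that Tr-LinUCB with any $S\ge S_0$ satisfies*

$$
R_T\le C_1(d\log T+d^2\log S)\log(2S/S_0).
$$

*Proof.* See Section 4. ∎

The bound is simplest in the regime

$$
d\le\log T/\log\log T. \tag{3.1}
$$

Here $d\le\log T$ and $d^2\log\log T\le d\log T$, so $d\log T\le\Upsilon\le3d\log T$.

**Corollary 3.3.** *In the setting of Theorem 3.2, assume (3.1) and $S\ge S_0$.*

*(i) If $S\le Ld\log T$, then $R_T\le Cd\log T$, with $C$ determined by $\Theta_0,L_1,\lambda,L$.*

*(ii) If $S\le d\log^\kappa T$ with $\kappa>1$, then $R_T\le C\kappa^2d\log T\log\log T$, with $C$ determined by $\Theta_0,L_1,\lambda$.*

*Proof.* Our choice of $C_0$ will give $S_0\ge d\log T$. In (i), $\upsilon_S\le(3+\log L)d\log T$ and $S/S_0\le L$. In (ii), $\upsilon_S\le(\kappa+2)d\log T$ and $\log(2S/S_0)\le\kappa\log\log T$. ∎

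The rate in (i) cannot be improved on the following family.

**(P.I)** $d\ge3$, $\theta_1=0$ and $1/2\le\|\theta_2\|\le1$. The noises are $N(0,1)$, independent of each other and of $X$. Either $X$ is uniform on $\sqrt d\,\mathcal S^{d-1}$, in which case we set $m_X=1$, or it has a log-concave density with mean zero, identity covariance and $\|X\|\le\sqrt d\,m_X$.

**Theorem 3.4.** *Fix a context distribution as in (P.I), and assume (3.1). For a constant $C$ determined by $m_X$,*

$$
\frac{d\log T}{480}\ \le\ \inf_{\text{admissible rules}}\ \sup_{1/2\le\|\theta_2\|\le1}R_T\ \le\ Cd\log T.
$$

*Proof.* Section 5 proves the first inequality, and Appendix B the second. ∎

## 4. Upper bound for Tr-LinUCB: proofs of Theorems 3.1 and 3.2

In this section, $C$ denotes constants determined by $\Theta_0$ and $\lambda$, and also by $L_1$ when (C.V) is used. Both theorems rest on the following lemma.

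**Lemma 4.1.** *Assume (C.I), (C.III) and (C.IV), and put $c=\min\{\ell_0^2,\ell_1^2/4\}$. There are constants $C_0\ge3$ and $C_2$, determined by $\Theta_0$ and $\lambda$, with the following property. If $S\ge S_0=\lceil C_0\Upsilon\rceil$ and $S_0\le t\le T$, then on an event $\mathcal G_t\in\mathcal F_t$ of probability at least $1-4/T$, both arms satisfy*

$$
\lambda_{\min}(V_t^{(k)})\ge ct/8,\qquad \sup_{\|x\|\le\rho}b_t^{(k)}(x)\le C_2\sqrt{\upsilon_t/t}. \tag{4.1}
$$

*Proof.* See Subsection 4.1. ∎

*Proof of Theorem 3.1.* Since $X_{t+1}$ is independent of $\mathcal F_t$, we always have $\mathbb E[r_{t+1}\mid\mathcal F_t]\le2m_R$. The first $S_0$ rounds and the events $\mathcal G_t^c$ therefore contribute at most $2m_R(S_0+4)$ to $R_T$. It remains to bound $\mathbb E[r_{t+1}I(\mathcal G_t)]$ for $S_0\le t<T$.

Because $r_{t+1}\in\{0,|\Delta'X_{t+1}|\}$, condition (C.II) gives, for any $\mathcal F_t$-measurable $\tau\ge0$,

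$$
\mathbb E[r_{t+1}I(r_{t+1}\le\tau)\mid\mathcal F_t]\le\tau\,\mathbb P(|\Delta'X_{t+1}|\le\tau\mid\mathcal F_t)\le L_0\tau^2. \tag{4.2}
$$

*Case 1: $S_0\le t<S$.* On $\mathcal G_t$, which by its construction below includes (2.2), inequalities (2.3) and (4.1) give $r_{t+1}\le2C_2\sqrt{\upsilon_t/t}$. By (4.2),

$$
\mathbb E[r_{t+1}I(\mathcal G_t)]\le C\upsilon_S/t.
$$

*Case 2: $S\le t<T$.* Put $\hat\Delta_t=\hat\theta_t^{(1)}-\hat\theta_t^{(2)}$. Martingale increments are orthogonal, and the noises have conditional variance at most $\sigma^2$. Hence $\mathbb E\|Z_t^{(k)}-\lambda\theta_k\|^2\le t\rho^2\sigma^2+\lambda^2m_\theta^2$. By (2.1) and (4.1),

$$
\mathbb E\big[\|\hat\Delta_t-\Delta\|^2I(\mathcal G_t)\big]\le Cd/t. \tag{4.3}
$$

The greedy choice incurs regret only if $\operatorname{sgn}(\Delta'X_{t+1})\ne\operatorname{sgn}(\hat\Delta_t'X_{t+1})$. Therefore

$$
r_{t+1}\le|(\hat\Delta_t-\Delta)'X_{t+1}|\le\rho\|\hat\Delta_t-\Delta\|.
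$$

Taking the right side as $\tau$ in (4.2) and using (4.3), we obtain $\mathbb E[r_{t+1}I(\mathcal G_t)]\le Cd^2/t$.

Summing the two cases with $\sum_{t=a}^{b-1}1/t\le2\log(b/a)$ proves the theorem. ∎

*Proof of Theorem 3.2.* Only Case 2 changes. Write $\hat\Delta_t=\|\hat\Delta_t\|v$ with $v\in\mathcal S^{d-1}$, choosing $v=-u_*$ if $\hat\Delta_t=0$. Positive regret requires $\operatorname{sgn}(u_*'X_{t+1})\ne\operatorname{sgn}(v'X_{t+1})$. Moreover,

$$
\|\Delta\|\,\|u_*-v\|\le\|\Delta-\hat\Delta_t\|+\big|\|\hat\Delta_t\|-\|\Delta\|\big|\le2\|\hat\Delta_t-\Delta\|.
$$

Thus (C.V) gives

$$
\mathbb E[r_{t+1}\mid\mathcal F_t]\le L_1\|\Delta\|\,\|u_*-v\|^2\le4L_1^2\|\hat\Delta_t-\Delta\|^2.
$$

By (4.3), the bound in Case 2 improves to $Cd/t$, and so

$$
R_T\le C\{S_0+\upsilon_S\log(S/S_0)+d\log(T/S)\}.
$$

Since $S\ge d\log T$, we have $\Upsilon\le\upsilon_S$. The first and third terms in braces are therefore at most $C\upsilon_S$, which proves the theorem. ∎

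### 4.1. Proof of Lemma 4.1

We first describe the strategy. Define the *gain* $\mu_t^{(k)}$ of arm $k$ in round $t$, and its running total, by

$$
\Sigma_t^{(k)}=\mathbb E[X_tX_t'I(A_t=k)\mid\mathcal F_{t-1}],\qquad
\mu_t^{(k)}=\lambda_{\min}(\Sigma_t^{(k)})\ge0,\qquad
M_t^{(k)}=\sum_{s\le t}\mu_s^{(k)}.
$$

Lemmas 4.2 and 4.3 below establish two facts that hold for every admissible rule. The totals satisfy

$$
M_t^{(1)}+M_t^{(2)}\ge2ct, \tag{4.4}
$$

and, with high probability, they control the design matrices:

$$
\lambda_{\min}(V_t^{(k)})\ge\tfrac12M_t^{(k)}-\rho^2\log(dT),\qquad k=1,2. \tag{4.5}
$$

If one arm's total is below $ct$, the other's is above $ct$, so the other arm has a small bonus. By (2.3), the lagging arm then receives every context on which it is clearly better, and it gains at least $c$. After truncation its own bonus must also be small, which the induction hypothesis will ensure.

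*Proof of Lemma 4.1.* Let $\mathcal G_t\in\mathcal F_t$ be the event that (2.2) and (4.5) hold at all times up to $t$. These events decrease with $t$, and $\mathbb P(\mathcal G_t)\ge1-4/T$ by Lemmas 2.1 and 4.3.

*Step 1: choice of constants.* The arithmetic–geometric mean inequality gives $\det V_t^{(k)}\le(\lambda+tm_X^2)^d$. Hence $\rho^2\beta_t^{(k)}\le C\upsilon_t$ for $t\ge2$, and we may fix $C_2$ so that the first inequality in (4.1) implies the second.

Since $d^2\le\Upsilon\le(d\log T)^3$, for $t=a\Upsilon$ with $a\ge1$ we have

$$
\upsilon_t/t\le(3+\log a)/a.
$$

Also, $\rho^2\log(dT)\le2m_X^2\upsilon_t$, because $d\le T$. Put $n=\lfloor S_0/2\rfloor\ge C_0\Upsilon/3$. We can therefore fix $C_0\ge3$ so large that, for all $t\ge n$,

$$
\rho^2\log(dT)\le ct/8,\qquad C_2\sqrt{\upsilon_t/t}\le\ell_0/2.
$$

By (4.5), for $t\ge n$ and on $\mathcal G_t$,

$$
M_t^{(k)}\ge ct/2\quad\Longrightarrow\quad\text{arm }k\text{ satisfies (4.1), and so }\sup_{\|x\|\le\rho}b_t^{(k)}(x)\le\ell_0/2. \tag{4.6}
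$$

*Step 2: induction.* We claim that for every $t\le T$,

$$
M_t^{(k)}\ge c(t-n)\quad\text{on }\mathcal G_t,\qquad k=1,2. \tag{4.7}
$$

This is trivial for $t\le n$. Assume it for some $t$ with $n\le t<T$, and work on $\mathcal G_t$. Fix $k$, and let $j$ be the other arm. If $M_t^{(k)}\ge ct$, then already $M_{t+1}^{(k)}\ge c(t+1-n)$.

Otherwise, (4.4) gives $M_t^{(j)}\ge ct$, so the bonus of arm $j$ is at most $\ell_0/2$ by (4.6). If $t\ge S$, then $t\ge2n$ and (4.7) gives $M_t^{(k)}\ge ct/2$, so the bonus of arm $k$ is also at most $\ell_0/2$. In both cases of (2.3), arm $j$ can thus be played only when $(\theta_k-\theta_j)'X_{t+1}\le\ell_0$.

Consequently, on the $\mathcal F_t$-measurable event $\mathcal G_t\cap\{M_t^{(k)}<ct\}$,

$$
I(A_{t+1}=k)\ge I(X_{t+1}\in\mathcal U^{(k)}).
$$

By (C.III), $\mu_{t+1}^{(k)}\ge\ell_0^2\ge c$ on this event, and again $M_{t+1}^{(k)}\ge c(t+1-n)$. Since $\mathcal G_{t+1}\subset\mathcal G_t$, the claim follows.

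For $t\ge S_0\ge2n$, (4.7) gives $M_t^{(k)}\ge ct/2$ for both arms, and (4.6) proves the lemma. ∎

It remains to prove the two general facts.

**Lemma 4.2.** *Under (C.I) and (C.IV), every admissible rule satisfies $\mu_t^{(1)}+\mu_t^{(2)}\ge\ell_1^2/2$ in every round. In particular, (4.4) holds.*

*Proof.* For fixed $u,v\in\mathcal S^{d-1}$, whichever arm is played,

$$
(u'X_t)^2I(A_t=1)+(v'X_t)^2I(A_t=2)\ge\ell_1^2\,I(|u'X_t|>\ell_1,\ |v'X_t|>\ell_1).
$$

The event on the right is independent of $\mathcal F_{t-1}$, and has probability at least $1/2$ by (C.IV). Hence $u'\Sigma_t^{(1)}u+v'\Sigma_t^{(2)}v\ge\ell_1^2/2$. Take the infimum over a countable dense set of pairs $(u,v)$. ∎

**Lemma 4.3.** *Under (C.I), for every admissible rule, (4.5) holds at all times $t\le T$ with probability at least $1-2/T$.*

*Proof.* Fix $k$ and omit the superscript. Put

$$
W_t=\exp(-V_t/\rho^2),\qquad D_t=X_tX_t'I(A_t=k)/\rho^2.
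$$

Since $0\preceq D_t\preceq\mathbb I_d$, we have $e^{-D_t}\preceq\mathbb I_d-D_t/2$. The Golden–Thompson inequality then gives

$$
\mathbb E[\operatorname{tr}W_t\mid\mathcal F_{t-1}]
\le\operatorname{tr}\Big(W_{t-1}\Big(\mathbb I_d-\frac{\Sigma_t}{2\rho^2}\Big)\Big)
\le e^{-\mu_t/(2\rho^2)}\operatorname{tr}W_{t-1}.
$$

As $M_t$ is $\mathcal F_{t-1}$-measurable, $d^{-1}e^{M_t/(2\rho^2)}\operatorname{tr}W_t$ is a nonnegative supermartingale with initial value at most one. By Ville's inequality, it stays below $T$ with probability at least $1-1/T$. Now use $\operatorname{tr}W_t\ge e^{-\lambda_{\min}(V_t)/\rho^2}$, take logarithms, and apply a union bound over the two arms. ∎

## 5. Lower bound for all admissible rules: proof of Theorem 3.4

We use the following facts about one-dimensional marginals.

**Lemma 5.1.** *Let $d\ge3$ and $u\in\mathcal S^{d-1}$.*

*(i) If $\theta$ is uniform on $\mathcal S^{d-1}$, the density of $u'\theta$ is at most $\sqrt d$ everywhere, and at least $\sqrt d/10$ on $[-d^{-1/2},d^{-1/2}]$.*

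*(ii) If $X$ is as in (P.I), then $u'X$ has a density bounded by one, and $\mathbb P(u'X>0)\ge1/e$.*

*Proof.* See Appendix B. ∎

*Proof of the lower bound in Theorem 3.4.* Fix an admissible rule, and draw $\theta_2=\theta$ uniformly from $\mathcal S^{d-1}$. It suffices to bound the regret averaged over $\theta$.

Fix $d\le t<T$ and $x\ne0$. Let $q(\theta)$ be the probability that the inferior arm is played in round $t+1$, given $\theta$ and $X_{t+1}=x$. Define

$$
z=\theta'x/\|x\|,\qquad \theta^*=\theta-2z\,x/\|x\|.
$$

The reflection $\theta\mapsto\theta^*$ preserves the uniform distribution. It also changes the sign of $\theta'x$, and so exchanges the better arm at $x$.

For fixed $x$, the action $A_{t+1}$ is a function of $(X_s,Y_s^{(1)},Y_s^{(2)})_{s\le t}$ and the seeds. Since $\mathbb E[XX']=\mathbb I_d$, the Kullback–Leibler divergence between the laws of these data under $\theta$ and $\theta^*$ is

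$$
\tfrac t2\,\|\theta-\theta^*\|^2=2tz^2.
$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $q(\theta)+q(\theta^*)\ge1-\sqrt t\,|z|$ whenever $z\ne0$. Averaging over $\theta$ and using Lemma 5.1(i),

$$
\mathbb E[r_{t+1}\mid X_{t+1}=x]
=\frac{\|x\|}2\,\mathbb E\big[|z|\,(q(\theta)+q(\theta^*))\big]
\ge\frac{\|x\|\sqrt d}{20}\int_{-1/\sqrt t}^{1/\sqrt t}|s|(1-\sqrt t\,|s|)\,ds
=\frac{\|x\|\sqrt d}{60t}.
$$

By Lemma 5.1(ii), each coordinate of $X$ has mean absolute value at least $\int_0^{1/2}(1-2s)\,ds=1/4$. Hence $\mathbb E\|X\|\ge d^{-1/2}\,\mathbb E\|X\|_1\ge\sqrt d/4$, and the averaged regret is at least

$$
\sum_{t=d}^{T-1}\frac d{240t}\ge\frac d{240}\log(T/d).
$$

Under (3.1) we have $d\le\sqrt T$, which gives the stated bound. ∎

## 6. Conclusion

The regret bounds for Tr-LinUCB follow from a balance between two scalar sequences. Condition (C.IV) makes their sum grow linearly, and the selection rule supplies information to whichever one lags. Once both design matrices are large, a second moment controls the greedy period, and a reflection shows that the resulting rate is optimal for the family (P.I).

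We have not revisited the other results of [17], on the suboptimality of untruncated LinUCB and on contexts with discrete components. It would be interesting to know whether (C.IV) can be dropped without increasing the order of $S_0$.

## Appendix A: Proof of Lemma 2.1

The argument is that of [1]. Fix $k$ and omit the superscript. Given $\mathcal F_{t-1}$, $X_t$ and $\xi_t$, the action $A_t$ is determined and the noise satisfies the bound in (C.I). Thus, for each $g\in\mathbb R^d$,

$$
\exp\big(g'Z_t/\sigma-\tfrac12\,g'(V_t-\lambda\mathbb I_d)g\big)
$$

is a nonnegative supermartingale starting at one. So is its average over $g\sim N(0,\lambda^{-1}\mathbb I_d)$. Completing the square shows that this average equals

$$
(\lambda^d/\det V_t)^{1/2}\exp\big(\|Z_t\|_{V_t^{-1}}^2/(2\sigma^2)\big).
$$

By Ville's inequality, with probability at least $1-1/T$,

$$
\|Z_t\|_{V_t^{-1}}\le\sigma\sqrt{2\log T+\log(\det V_t/\lambda^d)}\qquad\text{for all }t\le T.
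$$

Moreover, $\|\lambda\theta_k\|_{V_t^{-1}}\le m_\theta\sqrt\lambda$. Now (2.2) follows from (2.1), the Cauchy–Schwarz inequality, and a union bound over $k$. ∎

## Appendix B: Proofs of Lemma 5.1 and of the upper bound part in Theorem 3.4

Call a distribution *isotropic* if it has mean zero and identity covariance. We use three published facts, none of which enters Theorems 3.1 and 3.2.

- Orthogonal projections of an isotropic log-concave vector are isotropic and log-concave on their range [14, Section 5].
- An isotropic log-concave density on $\mathbb R$ is at most one, and gives mass at least $1/e$ to $(0,\infty)$ [14, Lemmas 5.4 and 5.5].
- For an absolute constant $B$, every isotropic log-concave density on $\mathbb R^2$ is at most $Be^{-\|w\|/B}$ at $w$ [12, Theorem 5(a) of the arXiv version].

*Proof of Lemma 5.1.* The density of $u'\theta$ is $a_d(1-s^2)^{(d-3)/2}$ on $(-1,1)$, for a normalizing constant $a_d$. It is at most $a_d$ everywhere, and at least $a_de^{-1/2}$ for $|s|\le d^{-1/2}$. Integrating over that interval gives $a_d\le\sqrt d$. Since $\mathbb E(u'\theta)^2=1/d$, Chebyshev's inequality gives

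$$
3/4\le\mathbb P(|u'\theta|\le2d^{-1/2})\le4a_dd^{-1/2}.
$$

Hence $a_de^{-1/2}\ge\sqrt d/10$, which proves (i). Part (ii) follows from (i) and symmetry in the spherical case, and from the facts above in the log-concave case. ∎

*Proof of the upper bound in Theorem 3.4.* We check (C.I)–(C.V) for the family (P.I). Condition (C.I) holds with $m_\theta=m_R=\sigma=1$. Since $\|\Delta\|\ge1/2$, Lemma 5.1(ii) gives (C.II) with $L_0=4$ and (C.IV) with $\ell_1=1/8$.

For (C.III), take $\ell_0=1/60$. The set $\mathcal U^{(k)}$ contains $\{x:u'x>2\ell_0\}$ for one of $u=\pm u_*$. By Lemma 5.1(ii), for any $v\in\mathcal S^{d-1}$,

$$
\mathbb E[(v'X)^2I(X\in\mathcal U^{(k)})]
\ge4\ell_0^2\,\mathbb P(u'X>2\ell_0,\ |v'X|>2\ell_0)
\ge4\ell_0^2(e^{-1}-6\ell_0)\ge\ell_0^2.
$$

For (C.V), let $Q$ be the projection of $X$ onto a two-dimensional subspace containing $u_*$ and $v$. The signs of $u_*'X$ and $v'X$ differ only if $Q$ lies in one of two wedges of angle

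$$
\alpha=\arccos(u_*'v)\le\tfrac\pi2\|u_*-v\|,
$$

and in that case $|u_*'X|\le\|u_*-v\|\,\|Q\|$. For each such wedge $H$, we have $\mathbb E[\|Q\|I(Q\in H)]\le C\alpha$ with $C$ absolute. In the spherical case, this follows from rotation invariance and $\mathbb E\|Q\|\le\sqrt2$. In the log-concave case, it follows by integrating $\|w\|Be^{-\|w\|/B}$ in polar coordinates. Thus (C.V) holds with an absolute constant $L_1\ge2$.

Take $\lambda=1$. Under (3.1), $S_0\le Cd\log T$ with $C$ determined by $m_X$. If $S_0\le T$, apply Corollary 3.3(i) with $S=S_0$. Otherwise, every rule has $R_T\le T\,\mathbb E|\Delta'X|\le T<S_0$. ∎
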